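# An $n^{-2}$ Law for Private Fine-tuning under Approximate Neural Collapse: The Price of Shifts Along the Class Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhu, Su and Wang (2024) study differentially private fine-tuning when $p$-dimensional features lie within $\ell_\infty$-distance $\beta$ of their Neural Collapse positions. They report a sample complexity that grows like $\beta^2p\log(1/\gamma)$ in the target error $\gamma$, and their proofs set the shift along the class mean to zero. We show that this one coordinate changes the answer. For centered shifts and $\rho$-zCDP with $\rho\le1$, the minimax sample complexity is, up to logarithmic factors,
$$\frac{\beta^2p}{\sqrt\rho}+\min\left\{\frac{\beta^3p}{\rho^{1/4}\sqrt\gamma},\ \beta^6p^2\right\}.$$
Thus the optimal error can decay only like $n^{-2}$ over a long range of sample sizes $n$ before it becomes exponential. The lower bound for the second term holds for symmetric shifts and arbitrary classifiers. No algorithm, private or not, attains the reported rate when $\beta\gg p^{-1/4}$. The matching upper bound comes from a linear classifier trained in one pass. We also prove that learners using only first and second moments, including square-loss methods with PCA, can need nearly the square of the optimal sample size.

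## 1 Introduction

Private fine-tuning of the last layer of a pre-trained model works well even on high-dimensional features (De et al., 2022). Wang, Zhu, Su and Wang (2024), henceforth WZSW, explain this through Neural Collapse (Papyan et al., 2020). In their binary model, a feature equals its class mean $\pm\mu$ plus a symmetric random shift whose coordinates are at most $\beta$. They prove that one step of noisy gradient descent (NoisyGD) has exponentially small misclassification error.

The best rate in this model has remained unclear. Write $V=\beta^2p$. The tail bound of WZSW contains the term $\exp(-\Omega(n/V^2))$, which gives a sample size of $V^2\log(1/\gamma)$. Their theorems and Table 1 report the smaller value $V\log(1/\gamma)$. The data also have a margin, so private large-margin learners achieve an error of about $V/n$ at a constant privacy level (Nguyen et al., 2020; Bassily et al., 2022; E. Wang et al., 2025). One established guarantee therefore starts at $n\approx V$ and decays slowly, while the other decays quickly but starts at $n\approx V^2$. We ask two questions.

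1. *What is the smallest error that a private learner can achieve between these sample sizes, and beyond them?*
2. *Can one-step NoisyGD, the square loss, or PCA preprocessing achieve it?*

### 1.1 Contributions of this paper

The answers depend on the size $\tau\le\beta$ of the shift *along* $\mu$. The model stated by WZSW has $\tau=\beta$. Their proofs pass to $\tau=0$ by rescaling each feature. This affects their $V^2$ tail bound only through constants. However, the rescaling depends on the unknown $\mu$, so a learner cannot perform it. We show that the two problems have different minimax rates.

Let $\varepsilon=\min\{1,\sqrt\rho\}$. Our contributions are as follows.

- **A lower bound for all learners.** For $V/\varepsilon\lesssim n\lesssim\tau^2V^2$, every private learner has error $\widetilde\Omega(\tau^2V^2/(\varepsilon n^2))$. As $n\to\infty$, the optimal error exponent is $\Theta(1/(V+\tau^2V^2))$. For $\tau=\beta$, this identifies $\beta\asymp p^{-1/4}$ as the point beyond which the rate $V\log(1/\gamma)$ is impossible.
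- **A matching algorithm.** A one-pass procedure with a single Gaussian perturbation attains the lower bounds up to logarithmic factors. It needs neither symmetry, nor class balance, nor knowledge of $\tau$.
- **A barrier for second-order methods.** Fix $\tau=\beta$ and $\rho$. A learner that uses only empirical first and second moments has error $\Omega(1/\log p)$ until $n\approx p^2/\log p$. For example, at $n=p^{3/2}$ the optimal error is already $\widetilde O(1/p)$.

| Learner | Source | Sample complexity |
|---|---|---|
| One-step NoisyGD | tail bound of WZSW | $\lesssim\beta^2p/\varepsilon+\beta^4p^2$ |
| Large-margin learner | Nguyen et al. (2020) | $\lesssim\beta^2p/(\varepsilon\gamma)$ |
| Procedure 1 | Theorem 4 | $\lesssim\beta^2p/\varepsilon+\min\{\beta^3p/\sqrt{\varepsilon\gamma},\ \beta^6p^2\}$ |
| Any private learner | Theorem 2 | $\gtrsim\beta^2p/\varepsilon+\min\{\beta^3p/\sqrt{\varepsilon\gamma},\ \beta^6p^2\}$ |
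| Any second-order learner | Theorems 2(a) and 3 | $\gtrsim\beta^6p^2$ |

*Table 1: Sample size needed for error $\gamma$ with centered shifts and $\tau=\beta$, omitting logarithms. The last row assumes $\beta\ge3p^{-1/6}$ and $\gamma\le c\beta^2/\log V$.*

## 2 Preliminaries and Problem Setup

**Symbols and notations.** A record is $(x,y)\in\mathbb R^p\times\{\pm1\}$, and $z=yx$ is its signed feature. The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between appearances. Throughout,
$$0\le\tau\le\beta\le\tfrac12,\qquad V=\beta^2p\ge16,\qquad\varepsilon=\min\{1,\sqrt\rho\}.$$
For $V<16$, the bound of WZSW is already independent of the dimension.

**Differentially private learning.** An algorithm is $\rho$-zCDP (Bun and Steinke, 2016) if adding or removing a record changes its output law by at most $\alpha\rho$ in Rényi divergence of every order $\alpha>1$. We allow $\rho=\infty$, meaning no privacy. A learner may output any classifier $f:\mathbb R^p\to\{\pm1\}$. Its error is $\mathrm{Err}_P(f)=\Pr_P[f(x)\ne y]$.

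**Approximate Neural Collapse.** WZSW measure the shift in a basis whose first vector is the class mean. This basis must be unknown to the learner, since otherwise there is nothing to learn.

**Definition 1.** A distribution belongs to $\mathfrak D=\mathfrak D(p,\beta,\tau)$ if $z=\mu+v$, where $\|\mu\|=1$ and $\mathbb Ev=0$, and for some orthonormal basis $\mu,u_2,\dots,u_p$, almost surely
$$|\langle v,\mu\rangle|\le\tau,\qquad|\langle v,u_i\rangle|\le\beta\quad(2\le i\le p).$$
It belongs to $\mathfrak D_{\rm sym}\subset\mathfrak D$ if, in addition, $y$ is uniform and $v$ is symmetric and independent of $y$.

Every member of $\mathfrak D_{\rm sym}$ satisfies the general stochastic-shift assumption of WZSW. We do not impose their further assumption of independent coordinates. Every member of $\mathfrak D$ satisfies
$$\|z\|\le R:=\sqrt{V+2},\qquad\langle\mu,z\rangle\ge\tfrac12.\tag{1}$$
In particular, the best linear classifier has zero error, so error and excess risk coincide.

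**Definition 2.** The minimax error and the sample complexity are
$$\mathcal R_n(\mathfrak D)=\inf_{\mathcal A\ \rho\text{-zCDP}}\ \sup_{P\in\mathfrak D}\ \mathbb E_{\mathcal A,\ \mathrm{data}\sim P^n}\,\mathrm{Err}_P(\mathcal A(\mathrm{data})),\qquad n^*(\gamma)=\min\{n:\mathcal R_n(\mathfrak D)\le\gamma\}.$$

**Related distributional assumptions.** For balanced classes, (1) makes $\langle x,x'\rangle/R^2$ a strongly good similarity function in the sense of Balcan and Blum (2006), with gap of order $1/V$. Their averaging rule also uses $O(V^2\log(1/\gamma))$ samples. Pillaud-Vivien et al. (2018) prove exponential rates for stochastic least squares under margin conditions. The quantity $\tau^2$ bounds the directional variance studied by Luthra et al. (2026), whose guarantee for the nearest class-center rule reads $O(\tau^2+V^2/n)$ here. To our knowledge, neither the $n^{-2}$ phase nor the exponent $1/(V+\tau^2V^2)$ was known, even without privacy.

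## 3 Bounds on misclassification errors in private fine-tuning

The proofs for this section are in Appendix A.

### 3.1 The optimal sample complexity

**Theorem 1 (sample complexity).** *Let $0<\gamma<1/16$ and*
$$N=\frac V\varepsilon+\min\left\{\frac{\tau V}{\sqrt{\varepsilon\gamma}},\ \tau^2V^2\right\}.$$
*Then*
$$\frac{cN}{\sqrt{\log V}}\le n^*(\gamma)\le CN\log\frac V{\varepsilon\gamma}.$$
*Moreover, for fixed $p,\beta,\tau,\rho$ and all sufficiently large $n$,*
$$\exp\left(-\frac{Cn}{V+\tau^2V^2}\right)\le\mathcal R_n(\mathfrak D)\le\exp\left(-\frac{cn}{V+\tau^2V^2}\right).$$

The upper bounds come from Section 4. The lower bounds come from the next theorem, which has one part for each phase of the learning curve.

**Theorem 2 (misclassification error of any learner).**

*(a) For every $n$,*
$$\mathcal R_n(\mathfrak D)\ge\tfrac12\max\left\{1-23\varepsilon n/V,\ e^{-23n/V}\right\}.$$

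*(b) If $V/16\le n\le(\tau V/640)^2$, then*
$$\mathcal R_n(\mathfrak D_{\rm sym})\ge\min\left\{\frac1{16},\ \frac{c\,\tau^2V^2}{\varepsilon n^2\log n}\right\}.$$

*(c) If $\tau V\ge256$, then for every $n$, even without privacy,*
$$\mathcal R_n(\mathfrak D_{\rm sym})\ge\frac c{\tau^2V^2}\exp\left(-\frac{Cn}{\tau^2V^2}\right).$$

**Remark.** Take $\tau=\beta$ with $\beta^4p$ large. By part (c), every algorithm needs $\Omega(\beta^6p^2\log(1/\gamma))$ samples as $\gamma\to0$, within the symmetric model of WZSW. This exceeds their reported rate by a factor of order $\beta^4p$. For constant $\beta$, it also shows that the exponent in their tail bound, and in that of Balcan and Blum, has the optimal order.

**Where the $n^{-2}$ rate comes from.** Give $\mu$ a block of $d$ coordinates of size $h\approx V^{-1/2}$ with unknown signs. Noise of size $h\sqrt n$ in each coordinate hides these signs from $n$ samples. The projection of this noise on $\mu$ is about $h^2\sqrt{nd}$ and must be at most $\tau$. Hence we can hide $d\approx\tau^2V^2/n$ signs.

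To each sign we attach a cluster whose labels are determined by that sign. A cluster of mass about $1/(\varepsilon n)$ has little influence on a private learner. The total error is about $d/(\varepsilon n)$.

The proof uses Assouad's method, with the coupling form of privacy as in Acharya et al. (2021). The use of rare points goes back to Ehrenfeucht et al. (1989).

### 3.2 Learners based on first and second moments

WZSW suggest that the loss function matters little under Neural Collapse, and they propose square-loss methods such as AdaSSP (Y.-X. Wang, 2018). Call a learner *second-order* if its output is a possibly randomized function of
$$\Gamma=\sum_{i=1}^n(1,y_i,x_i)(1,y_i,x_i)^{\mathsf T}.$$
This class contains one-step NoisyGD from zero, the nearest class-center rule, linear discriminant analysis and AdaSSP. It contains full-batch NoisyGD on the square loss with any number of iterations, provided individual gradients are not clipped. Each of these methods stays in the class if we first center the features or apply PCA to their empirical covariance, with or without added noise.

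**Theorem 3 (misclassification error of second-order learners).** *Suppose that $n\ge\max\{200,\tau^{-4}\}$ and $n\log n\le c\tau^2V^2$. Then every second-order learner, private or not, has expected error at least $c\tau^2/\log n$ on some member of $\mathfrak D_{\rm sym}$.*

**Remark.** This bound is nearly constant in $n$ over the range in which the optimal error falls like $n^{-2}$. For fixed $\tau=\beta$ and $\rho$, and a target $\gamma=1/\log^2p$, the optimal sample size is $\widetilde O(p)$. Second-order learners need $\widetilde\Omega(p^2)$ samples.

## 4 A solution that attains the lower bounds

Our procedure first estimates $\mu$ by a running sum with a feedback term. It then runs a smoothed perceptron from that estimate. Define
$$\psi(u)=\max\{-1,\min\{1,u\}\},\qquad\phi(u)=\max\{0,\min\{1,\tfrac14-u\}\}.$$

**Procedure 1.** The public parameters are $n$, $R$, $\rho$ and a confidence parameter $L\ge1$. Set
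$$m=\lfloor n/2\rfloor,\qquad\eta=\frac{256R^2L}{m^2},\qquad\lambda=\frac1{R^2}\min\left\{1,\frac{\sqrt{\rho/L}}{24}\right\},\qquad\nu=\frac1{12R\sqrt L}.$$

1. Project each signed feature onto the ball of radius $R$. If there are fewer than $2m$ records, pad with zero vectors to size $2m$. Draw a uniformly random ordered list $z_1,\dots,z_{2m}$ without replacement.
2. Set $S_0=0$. For $t=1,\dots,m$, set
$$S_t=S_{t-1}+z_t-\psi\big(\eta[\langle S_{t-1},z_t\rangle-(t-1)]\big)\,z_t.$$
3. Set $\theta_0=S_m/m$. For $t=1,\dots,m$, set
$$\theta_t=\theta_{t-1}+\lambda\,\phi(\langle\theta_{t-1},z_{m+t}\rangle)\,z_{m+t}.$$
4. Draw $T$ uniformly from $\{0,\dots,m-1\}$. Release $\widehat\theta=\theta_T+\mathcal N(0,\nu^2I_p)$ and predict with $\mathrm{sign}\langle\widehat\theta,x\rangle$.

**Theorem 4 (misclassification error of Procedure 1).** *Suppose that $m\ge48R^2(L+\sqrt{L/\rho})$. Then Procedure 1 is $\rho$-zCDP and uses $O(np)$ operations on $n$ records. For every distribution in $\mathfrak D$,*
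$$\Pr[y\langle\widehat\theta,x\rangle\le0]\le3ne^{-L}+\frac{C\tau^2V^2L}{n^2}\left(1+\sqrt{L/\rho}\right).$$
*If also $n\ge C\tau^2V^2L$, the second term can be omitted.*

**Remark.** The empirical mean can be at squared distance of order $V/n$ from $\mu$. Step 2 splits its estimation error into two parts. The first has a small inner product with almost every test point. The second has squared norm $O(\tau^2VL/n)$. Step 3 has to correct only the second part, so the usual perceptron error of $V/n$ is multiplied by this squared norm. The proof is in Appendix B.

The feedback term is inspired by the self-balancing walk of Alweiss et al. (2021). Step 3 is analyzed with the potential argument of Novikoff (1962). Privacy follows from non-expansive updates and output perturbation, as in Hardt et al. (2016), Wu et al. (2017) and Feldman et al. (2020).

## 5 Discussion and future work

The shift parameter $\beta$ controls two different things. The total shift $\beta^2p$ determines when learning can begin. The shift along the class mean, which is one coordinate out of $p$, can then delay exponential convergence by a factor polynomial in $p$. During this delay the sample size scales as $\rho^{-1/4}\gamma^{-1/2}$, and the choice of algorithm matters. These are worst-case statements. Measuring $\tau$ separately from $\beta$ would help show how close real features come to this case.

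Several questions remain open. The sample complexity bounds in Theorem 1 differ by logarithmic factors. The lower bound for the initial term $V/\varepsilon$ uses centered but asymmetric shifts, whereas all our other lower bounds use symmetric shifts. Theorem 3 does not cover multi-step training with cross-entropy. Finally, we have treated only two classes.

# Appendix

## A Proofs of Section 3

In every construction, $y$ is uniform and independent of $z$, and $x=yz$. We write $\mathcal A(P^n)$ for the law of the output on $n$ samples from $P$.

### A.1 Three lemmas

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, subadditive over products, and at most $2$. We also use the standard bounds (Tsybakov, 2009, Section 2.4)
$$\mathrm{TV}\le\mathsf H,\qquad1-\mathrm{TV}(P^n,Q^n)\ge\tfrac12\left(1-\mathsf H^2(P,Q)/2\right)^{2n}.\tag{2}$$

**Lemma 1.** *If $\mathcal A$ is $\rho$-zCDP, then $\mathrm{TV}(\mathcal A(P^n),\mathcal A(Q^n))\le\sqrt2\,\varepsilon n\,\mathrm{TV}(P,Q)$.*

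*Proof.* Adding or removing a record changes the output law by at most $\rho$ in KL divergence. By Pinsker's inequality, it changes the law by at most $\sqrt{\rho/2}$ in total variation. A replacement therefore changes it by at most $\min\{1,\sqrt{2\rho}\}\le\sqrt2\varepsilon$. Couple the samples so that the expected number of differing records is $n\,\mathrm{TV}(P,Q)$. The triangle inequality and convexity finish the proof. ∎

Fix orthonormal vectors $e_0,e_1,\dots,e_d\in\mathbb R^p$ and identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$. For $dh^2\le1$ and $\sigma\in\{\pm1\}^d$, define the unit vector
$$\mu_\sigma=ae_0+h\sigma,\qquad a=\sqrt{1-dh^2}.$$
Note that $\sigma_je_j/h-\mu_\sigma$ is orthogonal to $\mu_\sigma$. The next lemma supplies the basis required by Definition 1.

**Lemma 2.** *Let $d\le p/2$. There are an orthonormal basis with first vector $\mu_\sigma$ and a matrix $A_\sigma\in\mathbb R^{(p-1)\times d}$ with the following properties. For $u\in\mathbb R^d$ and $t\in\mathbb R$, the last $p-1$ coordinates of $u+t\mu_\sigma$ are $A_\sigma u$. The entries of $A_\sigma$ are at most $\sqrt{8/p}$ in absolute value, and $A_\sigma$ has at most $2d$ distinct nonzero rows.*

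*Proof.* Set $b_j=e_j-h\sigma_je_0-\frac{1-a}d\sigma_j\sigma$. Using $dh^2=1-a^2$, we get $\langle b_j,\mu_\sigma\rangle=0$ and
$$\langle b_j,b_k\rangle=\delta_{jk}+\frac{\sigma_j\sigma_k}d\left[(1-a^2)-2(1-a)+(1-a)^2\right]=\delta_{jk}.$$
For $u\in\mathbb R^d$, we have $(\langle b_j,u\rangle)_j=Mu$, where $M=I-\frac{1-a}d\sigma\sigma^{\mathsf T}$. Each column of $M$ has $\ell_1$-norm at most $2$.

Let $q$ be the largest power of two not exceeding $p-1$, so that $q\ge p/2\ge d$. Let $H$ consist of the first $d$ columns of the Sylvester–Hadamard matrix of order $q$, divided by $\sqrt q$ and padded with zero rows to height $p-1$. Its columns are orthonormal. A nonzero row is determined by the lowest $\lceil\log_2d\rceil$ bits of its index, so there are at most $2d$ distinct nonzero rows.

The map $\mu_\sigma\mapsto(1,0)$, $b_j\mapsto(0,He_j)$ extends to an orthogonal change of coordinates. Take $A_\sigma=HM$. Its entries are at most $2/\sqrt q\le\sqrt{8/p}$ in absolute value. ∎

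Write $\sigma^{(j)}$ for $\sigma$ with its $j$-th sign flipped.

**Lemma 3.** *Let $(P_\sigma)$ be training distributions with $\mathrm{TV}(\mathcal A(P_\sigma^n),\mathcal A(P_{\sigma^{(j)}}^n))\le t$ for every $\sigma$. Let $g$ be symmetric noise whose law does not depend on $\sigma$. On an independent test point with $z=\sigma_je_j/h+g$, the expected error, averaged over uniform $\sigma$, is at least $(1-t)/2$.*

*Proof.* Let $\Lambda(f)=\Pr[f(y(e_j/h+g))\ne y]$. This is the error of $f$ when $\sigma_j=1$. Substituting $(-y,-g)$ for $(y,g)$ shows that the error is $1-\Lambda(f)$ when $\sigma_j=-1$. Since $0\le\Lambda\le1$, the expected errors under $\sigma$ and $\sigma^{(j)}$ sum to at least $1-t$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Let $d=\lfloor V/8\rfloor$ and $h=d^{-1/2}$. Then $\max\{2,V/16\}\le d\le p/2$. Under $P_\sigma$, let $z=\sigma_je_j/h$ with $j$ uniform in $\{1,\dots,d\}$.

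The mean is $\mu_\sigma$, and the shift is orthogonal to it. By Lemma 2, the other coordinates of the shift are at most $\sqrt{8d/p}\le\beta$. Hence $P_\sigma\in\mathfrak D$.

Flipping $\sigma_j$ affects each record with probability $1/d$. With probability $(1-1/d)^n\ge4^{-n/d}$, it affects no record. By Lemma 1, we may apply Lemma 3 to every $j$ with $g=0$ and
$$t=\min\{\sqrt2\varepsilon n/d,\ 1-4^{-n/d}\}.$$
The claim follows because $16\sqrt2<23$ and $16\log4<23$.

**The construction for parts (b) and (c).** Let $h=\sqrt{32/V}$, so that $\sqrt{8/p}=\beta h/2$. We will choose $d\le V/32$, a scale $s>0$ and a weight $w\le1/(2d)$. Let $g\in\mathbb R^d$ have independent coordinates with density
$$k(u)=s^{-1}\cos^2\left(\frac{\pi u}{2s}\right)\mathbf 1\{|u|\le s\}.$$
Under $P_\sigma$, let $z=Z+g$, where the center $Z$ is independent of $g$ and
$$Z=\begin{cases}\mu_\sigma&\text{with probability }1-2dw,\\ \sigma_je_j/h&\text{with probability }w\text{ for each }j\quad(\text{cluster }j),\\ 2\mu_\sigma-\sigma_je_j/h&\text{with probability }w\text{ for each }j\quad(\text{mirror }j).\end{cases}$$
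The shift $z-\mu_\sigma$ is symmetric.

*Enforcing the coordinate bounds.* Let $\widetilde P_\sigma$ be the same distribution with $g$ conditioned on the symmetric event
$$|h\langle\sigma,g\rangle|\le\tau,\qquad\|A_\sigma g\|_\infty\le\beta/2.\tag{3}$$
The vector $Z-\mu_\sigma$ is orthogonal to $\mu_\sigma$, and by Lemma 2 its other coordinates are at most $\beta/2$. Hence $\widetilde P_\sigma\in\mathfrak D_{\rm sym}$.

Let $\delta$ be the probability that (3) fails. Multiply the rows of $A_\sigma$ by $2/\beta$ and recall that $\tau\le1$. We see that (3) follows from at most $2d+1$ inequalities of the form $|\langle b,g\rangle|\le\tau$ with $\|b\|_\infty\le h$. Hoeffding's inequality and the bound $\|g\|_\infty\le s$ give
$$\delta\le6d\exp\left(-\frac{\tau^2}{2dh^2s^2}\right),\qquad\text{and}\qquad\delta=0\ \text{ if }dhs\le\tau.\tag{4}$$

*Flipping one sign.* Flip $\sigma_j$. Every center other than cluster $j$ and mirror $j$ moves by at most $4h$, in the direction $e_j$. The function $\sqrt k$ is absolutely continuous, and $\int((\sqrt k)')^2=\pi^2/(4s^2)$. By Cauchy–Schwarz, translating $k$ by at most $4h$ changes it by
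$$\mathsf H^2\le(4h)^2\cdot\frac{\pi^2}{4s^2}=\frac{4\pi^2h^2}{s^2}.\tag{5}$$

**Part (b).** Choose
$$s=20h\sqrt n,\qquad d=\max\left\{1,\left\lfloor\frac{\tau^2}{6h^2s^2\log n}\right\rfloor\right\},\qquad w=\min\left\{\frac1{2d},\frac1{18\varepsilon n}\right\}.$$
Here $hs=640\sqrt n/V\le\tau$. The assumed range of $n$ forces $V\ge102400$ and $n\ge6400$. It also gives $d\le V/32\le n$. If $d=1$, then $\delta=0$ by (4). Otherwise $\delta\le6dn^{-3}\le6n^{-2}$. In both cases $(n+1)\delta\le1/8$.

Fix $\sigma$ and $j$. Let $Q$ be the mixture that uses the centers of $P_\sigma$ for cluster $j$ and mirror $j$, and the centers of $P_{\sigma^{(j)}}$ for all other components. By (5) and convexity, $\mathsf H^2(P_\sigma,Q)\le\pi^2/(100n)$. Hence
$$\mathrm{TV}(P_\sigma^n,Q^n)\le\pi/10<1/3.$$
Also $\mathrm{TV}(Q,P_{\sigma^{(j)}})\le2w$, so Lemma 1 gives
$$\mathrm{TV}(\mathcal A(Q^n),\mathcal A(P_{\sigma^{(j)}}^n))\le2\sqrt2\,\varepsilon nw<1/6.$$
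By Lemma 3 with $t=1/2$, the average error on cluster $j$ is at least $1/4$.

Now pass to $\widetilde P_\sigma$. The mixture weights do not change. The joint law of the $n$ training noises and the test noise changes by at most $(n+1)\delta\le1/8$ in total variation. The average error on each cluster is therefore at least $1/8$. Summing over the clusters gives
$$\mathcal R_n(\mathfrak D_{\rm sym})\ge\frac{dw}8=\min\left\{\frac1{16},\frac d{144\varepsilon n}\right\}.$$
Since $\max\{1,\lfloor u\rfloor\}\ge u/2$, we have $d\ge c\tau^2V^2/(n\log n)$. This proves (b).

**Part (c).** Choose $d=1$, $s=\tau/h$ and $w=h^4/\tau^2=(32/(\tau V))^2\le1/64$. By (4), $P_\sigma=\widetilde P_\sigma$. By (5) and convexity,
$$\mathsf H^2(P_{+1},P_{-1})\le4\pi^2w+4w\le44w.$$
Since $1-22w\ge e^{-44w}$, inequality (2) gives $1-\mathrm{TV}(P_{+1}^n,P_{-1}^n)\ge\frac12e^{-88wn}$. The cluster has mass $w$, so Lemma 3 yields an error of at least $\frac w4e^{-88wn}$. ∎

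### A.3 Proof of Theorem 1

**Sample complexity, lower bound.** Suppose that $\mathcal R_n(\mathfrak D)\le\gamma<1/16$. Theorem 2(a) gives $n\ge V/(27\varepsilon)$ and $n\ge V/16$. If $n>(\tau V/640)^2$, then $n\ge cN$. Otherwise $\log n\le2\log V$, and Theorem 2(b) gives $n\ge c\tau V/\sqrt{\varepsilon\gamma\log V}$. In both cases $n\ge cN/\sqrt{\log V}$.

**Sample complexity, upper bound.** Let $\ell=\log(V/(\varepsilon\gamma))$, $L=C_1\ell$ and $n=\lceil C_2NL\rceil$, where $C_1\ge1$. For a large absolute constant $C_2$, the hypothesis of Theorem 4 holds.

If the minimum in $N$ is $\tau^2V^2$, the second error term in Theorem 4 is absent. Otherwise it is at most $2C\tau^2V^2L^{3/2}/(\varepsilon n^2)\le\gamma/2$. Finally, $N\le2e^{2\ell}$ and $e^{-\ell}\le\gamma$. Choosing $C_1$ large therefore makes $3ne^{-L}\le\gamma/2$.

**Error exponent.** For the upper bound, apply Theorem 4 with $L=cn/(V+\tau^2V^2)$ and $c$ small. All its conditions hold for large $n$, and the factor $3n$ is absorbed in the exponent. For the lower bound, use Theorem 2(a) if $\tau^2V\le256$. Otherwise $\tau V\ge256$, and we use Theorem 2(c). ∎

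### A.4 Proof of Theorem 3

We hide one sign $\sigma\in\{\pm1\}$. The common points are tilted so that they cancel the effect of the rare points on the covariance. A small random slope then masks the sampling fluctuation of this cancellation.

**Construction.** Work in the plane spanned by $e_0,e_1$, with $\mu_\sigma=(a,\sigma h)$, $h=\sqrt{32/V}$ and $a=\sqrt{1-h^2}$. If $c$ is small, the hypotheses imply $h\le1/2$. Set
$$\tau_0=\frac\tau4,\qquad s=\frac{\tau_0}{2h\sqrt{\log n}},\qquad\kappa=10^{-5},\qquad w=(\kappa hs)^2\le\frac{\tau_0^2}4.$$
Let $\xi$ equal each of $\pm a$ with probability $w$, and each of $\pm\tau_0$ with probability $\frac12-w$. Define an odd function $J$ on these four values by
$$J(a)=-\frac{a^2}h,\qquad J(\tau_0)=\frac{2wa^3}{(1-2w)h\tau_0}.$$
Then $0\le hJ(\tau_0)\le4w/\tau_0\le\tau_0$, and
$$\mathbb E\xi=\mathbb EJ(\xi)=\mathbb E[\xi J(\xi)]=0,\qquad\mathbb E\xi^2\le\tfrac32\tau_0^2,\qquad\mathbb EJ(\xi)^2\le\frac{6w}{h^2}=6\kappa^2s^2.\tag{6}$$
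For $|\zeta|\le s/10$, define $P_{\sigma,\zeta}$ by
$$z=\mu_\sigma+v,\qquad v=(\xi,\ \sigma J(\xi)+\zeta\xi+sG),$$
where $G$ is an independent standard Gaussian.

**Membership in $\mathfrak D_{\rm sym}$.** Let $\widetilde P_{\sigma,\zeta}$ be obtained by conditioning on $|G|\le2\sqrt{\log n}$. This event fails with probability at most $2n^{-2}$. The conditioned shift is symmetric, and
$$|\langle\mu_\sigma,v\rangle|\le|a\xi+hJ(\xi)|+h|\zeta|+hs|G|\le2\tau_0+\tau_0+\tau_0=\tau.$$
Here the first term vanishes when $\xi=\pm a$.

The component of $v$ orthogonal to $\mu_\sigma$ lies on a fixed line and has length at most $\|v\|\le2/h$. Choose a basis of $\mu_\sigma^\perp$ in which this line is spanned by the all-ones vector. Each coordinate is then at most $2/(h\sqrt{p-1})\le\beta/2$. Thus $\widetilde P_{\sigma,\zeta}\in\mathfrak D_{\rm sym}$.

**The law of $\Gamma$.** Draw $\zeta$ once, uniformly from $[-s/10,s/10]$, and then draw $n$ records from $P_{\sigma,\zeta}$. Use bold letters for the resulting vectors in $\mathbb R^n$. The second coordinates of the signed features form the vector
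$$\mathbf Y=\sigma h\mathbf 1+\sigma\mathbf J+\zeta\boldsymbol\xi+s\mathbf G.$$
Since $(1,y_i,x_i)=y_i(y_i,1,z_i)$, the matrix $\Gamma$ is determined by the Gram matrix of $\mathbf y$, $\mathbf 1$, $a\mathbf 1+\boldsymbol\xi$ and $\mathbf Y$.

Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $\mathrm{span}(\mathbf 1,\mathbf y)$ and $\mathrm{span}(\mathbf 1,\mathbf y,\boldsymbol\xi)$. Then $\Gamma$ is a function of
$$\big(\mathbf y,\ \boldsymbol\xi,\ \Pi\mathbf Y,\ \|(I-\Pi)\mathbf Y\|\big).$$

The law of $(\mathbf y,\boldsymbol\xi)$ does not depend on $\sigma$. The projection $\Pi_0$ has rank at most two and is independent of $\boldsymbol\xi$. By (6),
$$\mathbb E\|\Pi_0\boldsymbol\xi\|^2\le3\tau_0^2,\qquad\mathbb E\|\Pi_0\mathbf J\|^2\le12\kappa^2s^2,\qquad\mathbb E\langle\mathbf J,\boldsymbol\xi\rangle^2\le6n\kappa^2s^2.$$
By Markov's inequality, with probability at least $0.9$,
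$$\|\Pi_0\boldsymbol\xi\|\le10\tau_0,\qquad\|\Pi_0\mathbf J\|\le20\kappa s,\qquad|\langle\mathbf J,\boldsymbol\xi\rangle|\le20\kappa s\sqrt n.\tag{7}$$

Fix $(\mathbf y,\boldsymbol\xi)$ satisfying (7). Write $\Pi\mathbf J=\alpha\boldsymbol\xi+\mathbf u$, where
$$\alpha=\frac{\langle\mathbf J,\boldsymbol\xi\rangle-\langle\Pi_0\mathbf J,\Pi_0\boldsymbol\xi\rangle}{\|\boldsymbol\xi\|^2-\|\Pi_0\boldsymbol\xi\|^2},\qquad\mathbf u=\Pi_0\mathbf J-\alpha\Pi_0\boldsymbol\xi.$$
Since $\|\boldsymbol\xi\|^2\ge n\tau_0^2$ and $n\ge200$, the denominator is at least $n\tau_0^2/2$. Since $\tau_0\le1/8$, the numerator is at most $22\kappa s\sqrt n$ in absolute value. Using $\tau^2\sqrt n\ge1$, we obtain $|\alpha|\le704\kappa s$ and $\|\mathbf u\|\le900\kappa s$.

The residual $(I-\Pi)\mathbf Y=(I-\Pi)(\sigma\mathbf J+s\mathbf G)$ is independent of $\Pi\mathbf Y$. By the symmetry of $\mathbf G$, its norm has the same law for both signs. It remains to compare the two laws of
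$$\Pi\mathbf Y=(\zeta+\sigma\alpha)\boldsymbol\xi+\big[\sigma(h\mathbf 1+\mathbf u)+s\Pi\mathbf G\big].$$
Flipping $\sigma$ translates the uniform variable by $2|\alpha|$. It translates the independent Gaussian by $2\|h\mathbf 1+\mathbf u\|$, within the range of $\Pi$. The total variation distance is therefore at most
$$\frac{10|\alpha|}s+\frac{\|\mathbf u\|+h\sqrt n}s\le8000\kappa+\frac{256\sqrt{n\log n}}{\tau V}\le0.1$$
for small $c$. Adding the failure probability of (7), the laws of $\Gamma$ under the two signs are within $0.2$.

**The test error.** With probability $w$, a test point has $\xi=-a$. In that case $z=(0,\ \sigma/h-a\zeta+sG)$. Deleting the term $a\zeta$ changes the law of $z$ by at most $|\zeta|/(s\sqrt{2\pi})\le0.04$.

After this deletion, the error of $f$ is $\Lambda(f)$ or $1-\Lambda(f)$ according to the sign of $\sigma$, exactly as in Lemma 3. The average error on these test points is thus at least $(1-0.2)/2-0.04=0.36$. Passing to $\widetilde P_{\sigma,\zeta}$ costs at most $2(n+1)/n^2\le0.011$. Hence some $\widetilde P_{\sigma,\zeta}$ has expected error at least $w/3\ge c\tau^2/\log n$. ∎

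## B Proofs of Section 4

The hypothesis on $m$ gives $m\ge32R^2L$, and hence $\eta R^2\le1$. By definition, $\lambda R^2\le1$.

### B.1 Privacy

For neighboring datasets, the lists in Step 1 can be coupled to differ in at most one position. If the larger dataset has at most $2m$ records, its extra record takes the place of one padding vector. Otherwise, draw the list from the larger dataset. If the extra record appears, replace it by a uniformly random unused record. By symmetry, the result is a uniform list from the smaller dataset.

Fix two such lists and a common value of $T$. At a position where both lists contain $z$, the difference of the iterates is multiplied by $I-\alpha\eta zz^{\mathsf T}$ in Step 2, or by $I-\alpha\lambda zz^{\mathsf T}$ in Step 3, for some $\alpha\in[0,1]$. This holds because $\psi$ and $-\phi$ are nondecreasing and 1-Lipschitz. Both matrices have operator norm at most one.

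The differing position creates a difference of norm at most $4R$ in Step 2, or at most $2\lambda R$ in Step 3. The two values of $\theta_T$ therefore differ by at most
$$\max\{4R/m,\ 2\lambda R\}\le\nu\sqrt\rho.$$
The corresponding Gaussians have Rényi divergence at most $\alpha\rho/2$ at each order $\alpha>1$. Joint quasi-convexity of Rényi divergence preserves this bound when we average over the coupling and over $T$. Thus the procedure is $\rho$-zCDP. Each update takes $O(p)$ operations.

### B.2 The error of Step 2

Now let the data be i.i.d. from a member of $\mathfrak D$. By (1), the projection in Step 1 has no effect, and the vectors $z_t=\mu+v_t$ are i.i.d. For the analysis, define the linear process
$$W_0=0,\qquad W_t=(I-\eta z_tz_t^{\mathsf T})W_{t-1}+v_t.$$

**Lemma 4.** *For each $t\le m$ and each fixed $u$ with $\|u\|\le R$,*
$$\Pr\big[|\langle W_t,u\rangle|>m/8\big]\le2e^{-L}.$$

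*Proof.* Define vectors backwards by $u_t=u$ and $u_{i-1}=(I-\eta z_iz_i^{\mathsf T})u_i$. Put $X_i=\langle z_i,u_i\rangle$. Since $\langle W_i,u_i\rangle=\langle W_{i-1},u_{i-1}\rangle+\langle v_i,u_i\rangle$, we have
$$\langle W_t,u\rangle=\sum_{i=1}^t\big(X_i-\langle\mu,u_i\rangle\big).$$
The vector $u_i$ depends only on $z_{i+1},\dots,z_t$. Given these records, the conditional mean of $X_i$ is $\langle\mu,u_i\rangle$.

From $\eta R^2\le1$ we get $\|u_{i-1}\|^2\le\|u_i\|^2-\eta X_i^2$. Thus, deterministically,
$$|X_i|\le R^2,\qquad\sum_iX_i^2\le R^2/\eta.$$

Take $k=\pm16L/m$, so that $|kX_i|\le1/2$. The inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, gives
$$\mathbb E\big[e^{kX_i-k^2X_i^2}\mid z_{i+1},\dots,z_t\big]\le1+k\langle\mu,u_i\rangle\le e^{k\langle\mu,u_i\rangle}.$$
Integrating successively over $z_1,z_2,\dots,z_t$ yields
$$\mathbb E\exp\Big(k\langle W_t,u\rangle-k^2\sum_iX_i^2\Big)\le1.$$
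Since $k^2R^2/\eta=L$, it follows that $\mathbb Ee^{k\langle W_t,u\rangle}\le e^L$. We have $|k|m/8=2L$, so Markov's inequality for the two signs of $k$ proves the claim. ∎

**Lemma 5.** *Let $\theta^\circ=\mu+W_m/m$. With probability at least $1-2me^{-L}$,*
$$\|\theta_0-\theta^\circ\|^2\le r^2:=86\,\tau^2R^2L/m.$$

*Proof.* Let $D_t=S_t-t\mu-W_t$, and define
$$a_t=\eta\langle W_{t-1},z_t\rangle,\qquad b_t=\eta\langle D_{t-1},z_t\rangle,\qquad c_t=\eta(t-1)\langle\mu,v_t\rangle.$$
The argument of $\psi$ in Step 2 equals $a_t+b_t+c_t$. Hence
$$D_t=D_{t-1}-\omega_tz_t,\qquad\omega_t=\psi(a_t+b_t+c_t)-a_t.$$

The record $z_t$ is independent of $W_{t-1}$, and $\eta m/8=32R^2L/m\le1$. By Lemma 4 and a union bound, with probability at least $1-2me^{-L}$ we have $|a_t|\le1$ for all $t\le m$.

On this event, $\omega_t=\psi(a_t+b_t+c_t)-\psi(a_t)$. Since $\psi$ is nondecreasing and 1-Lipschitz, $\omega_t(b_t+c_t)\ge\omega_t^2$. Therefore
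$$\eta\big(\|D_t\|^2-\|D_{t-1}\|^2\big)=-2\omega_tb_t+\eta\omega_t^2\|z_t\|^2\le-\omega_t^2+2\omega_tc_t\le c_t^2.$$
Summing and using $|c_t|\le\eta(t-1)\tau$ gives $\|D_m\|^2\le\eta\tau^2m^3/3$. Finally, $\theta_0-\theta^\circ=D_m/m$ and $256/3<86$. ∎

### B.3 Proof of Theorem 4

Privacy and running time were established in Section B.1.

The records $z_{m+1},\dots,z_{2m}$ are independent of $W_m$. By (1), Lemma 4 and Lemma 5, with probability at least $1-4me^{-L}$,
$$\|\theta_0-\theta^\circ\|\le r,\qquad\langle\theta^\circ,z_{m+t}\rangle\ge\tfrac12-\tfrac18=\tfrac38\quad(1\le t\le m).\tag{8}$$

Let $\phi_t=\phi(\langle\theta_{t-1},z_{m+t}\rangle)$, and let $B$ be the number of indices $t\le m$ with $\langle\theta_{t-1},z_{m+t}\rangle\le1/8$. Assume (8). Whenever $\phi_t>0$, we have $\langle\theta^\circ-\theta_{t-1},z_{m+t}\rangle\ge\phi_t$. Since $\lambda R^2\le1$,
$$\|\theta_t-\theta^\circ\|^2\le\|\theta_{t-1}-\theta^\circ\|^2-2\lambda\phi_t^2+\lambda^2R^2\phi_t^2\le\|\theta_{t-1}-\theta^\circ\|^2-\lambda\phi_t^2.$$
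Thus $\sum_t\phi_t^2\le r^2/\lambda$. Each index counted by $B$ has $\phi_t\ge1/8$, so $B\le64r^2/\lambda$.

If $m\ge5504\,\tau^2R^4L$, then $rR\le1/8$. In this case (8) gives $\langle\theta_0,z_{m+t}\rangle\ge1/4$ for every $t$. Step 3 then makes no update, and $B=0$.

Each $z_{m+t}$ is independent of $\theta_{t-1}$. For an independent test point $z$, we therefore have
$$\Pr\big[\langle\theta_T,z\rangle\le1/8\big]=\frac{\mathbb EB}m\le\frac{64r^2}{\lambda m}+4me^{-L}.$$
The first term is absent when $m\ge5504\,\tau^2R^4L$.

The Gaussian perturbation lowers the test score by $1/8$ or more with probability at most $\exp(-1/(128\nu^2R^2))\le e^{-L}$. Finally, $4m+1\le3n$ and
$$\frac{64r^2}{\lambda m}=\frac{5504\,\tau^2R^4L}{m^2}\max\left\{1,\ 24\sqrt{L/\rho}\right\}.$$
Substituting $R^2=V+2\le2V$ and $m\ge n/3$ completes the proof. ∎
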